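# A Short Proof that Probabilistic Automata Are Learnable via Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guttman, Vishwanathan and Williamson showed that state merging KL-PAC learns any class of probabilistic deterministic automata whose states can be told apart by an oracle. Their proof rests on the analysis of Clark and Thollard, which recovers the frequent states and transitions of the target and then decomposes the divergence over states. We give a short, self-contained proof that needs neither step. Smoothing makes every estimated probability at least a fixed fraction of the true one, which bounds the likelihood ratio of each individual string. The only result we import is the lower-tail Chernoff bound. The proof covers the original algorithm and parameters, and shows that smaller samples suffice.

## 1 Introduction

This paper concerns the following question: once we can test whether two samples of suffixes come from the same state of a probabilistic automaton, how much more work is needed to learn the automaton in KL-divergence? We show that one inequality between likelihoods and one union bound are enough.

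Learning probabilistic deterministic finite automata (*PDFA*) is in general as hard as learning noisy parities (Kearns et al., 1994). Positive results therefore assume that states can be told apart. Ron et al. (1995) treated acyclic automata whose suffix distributions are separated in $L_\infty$. Clark and Thollard (2004) allowed cycles, given a bound on the expected length of the string generated from each state. Guttman et al. (2005) replaced the $L_\infty$ test by an arbitrary oracle, and their main theorem is the result we reprove.

Their argument has five modules: samples are accurate, the hypothesis graph embeds in the target, all frequent states and transitions are found, the transition estimates are close, and these facts together bound the divergence. Apart from the second, the modules are obtained by reference to Clark and Thollard (2004), where most of the work lies.

Several later analyses are related to ours. Palmer and Goldberg (2007) simplified the algorithm by passing to the variation distance. This removes the length assumption, but the resulting guarantee does not bound the KL-divergence. Castro and Gavaldà (2008) and Balle et al. (2013) gave adaptive algorithms, whose analyses retain the thresholds for frequent states and transitions. Baumgartner and Verwer (2026) give PAC bounds for a streaming variant.

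Our proof never identifies which parts of the target have been learned. It follows a single string through the hypothesis. Until the string leaves the learned graph, each symbol loses only a small fixed factor in likelihood. Afterwards each symbol may lose a larger factor, but the stopping rule ensures that few strings leave.

The ingredients have precedents. The algorithm, its smoothing rule, and the use of the stopping rule to bound the exit probability are due to Clark and Thollard (2004). Palmer and Goldberg (2007) also judge the graph by the probability of the strings it cannot parse. That underestimated probabilities are the main danger is familiar in KL estimation (see e.g. Mourtada, 2025). We handle adaptivity by the standard devices of deferred decisions and coupling up to the first error. Our contribution is to show that a one-sided, string-by-string comparison replaces the rest of the analysis.

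Sect. 2 fixes notation, and Sect. 3 describes how a string leaves a partial graph. Sect. 4 states the theorem, and Sect. 4.1 checks that it contains the original one. The algorithm is in Appendix A and the complete proof is in Appendix B.

## 2 Notation

Let $\Sigma$ be a finite nonempty alphabet, let $\zeta\notin\Sigma$ be a termination symbol, and put $k=|\Sigma|+1$. We write $\log$ for the logarithm to base 2. A bound on the divergence in bits implies the same bound in nats.

A PDFA $A$ has a finite set of states $Q$, an initial state $q_0$, and a distribution $\gamma(q,\cdot)$ on $\Sigma\cup\{\zeta\}$ for each $q\in Q$. In state $q$ it emits a symbol $\sigma$ drawn from $\gamma(q,\cdot)$. It stops if $\sigma=\zeta$, and otherwise moves to the state $\tau(q,\sigma)\in Q$. We extend $\tau$ to strings by composition, and $\gamma$ by multiplying along the path.

The *suffix distribution* of $q$ is $P_q(x)=\gamma(q,x\zeta)$ for $x\in\Sigma^*$, and $A$ generates $P=P_{q_0}$. Hats denote the corresponding objects for a hypothesis $\widehat A$, and

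$$\mathrm{KL}(A\,\|\,\widehat A)=\mathbb E_{x\sim P}\log\frac{P(x)}{\widehat P(x)}.$$

We use the Chernoff bound in the following form (Janson et al., 2000, Theorem 2.1). If $B$ is binomial, $b,t>0$ and $\mathbb EB\le b$, then

$$\Pr[B\le \mathbb EB-t]\le e^{-t^2/(2b)}.\tag{1}$$

## 3 Exits from a Subgraph

The learner maintains a rooted directed graph $G$ with node set $V$. Its edges are labelled by letters of $\Sigma$, with at most one edge of each label leaving each node. A *candidate* is a pair $(u,\sigma)\in V\times\Sigma$ for which there is no such edge.

We call $G$ a *subgraph of $A$* if its nodes can be identified with distinct states of $A$, the root with $q_0$, so that every edge $(u,\sigma,v)$ satisfies $\tau(u,\sigma)=v$. In that case we make the identification.

**Definition 1 (Exit, head, tail).** *A string $x$* exits *$G$ if it does not label a path from the root. We then write $x=yz$, where the* head *$y$ is the shortest prefix that does not label such a path, and $z$ is the* tail. *If $y=y'\sigma$ and $y'$ leads to $u$, then $x$ exits* through *the candidate $(u,\sigma)$. A string that does not exit is its own head and has no tail. The* exit probability *$p(G)$ is the probability that $x\sim P$ exits $G$.*

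If $y$ is the head of an exiting string, then the strings with head $y$ are exactly the strings $yz$ with $z\in\Sigma^*$. Whenever $\gamma(q_0,y)>0$, the definition of $P$ gives

$$P(yz)=\gamma(q_0,y)\,P_{\tau(q_0,y)}(z).\tag{2}$$

Thus, given the head, the tail follows the suffix distribution of $\tau(q_0,y)$. If $G$ is a subgraph of $A$ and the exit is through $(u,\sigma)$, this state is $\tau(u,\sigma)$.

## 4 State Merging with Oracles

State merging proceeds in rounds. Each round draws $N$ strings and sorts their tails by the candidate through which they exit. A candidate that receives at least $m$ tails becomes an edge, and an oracle decides where the edge leads. When a round adds no edge, the missing edges are sent to a *ground node*, and the next-symbol probabilities are set to smoothed frequencies. Algorithm 1 (Appendix A) gives the details. The oracle is that of Guttman et al. (2005).

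**Definition 2 (Oracle).** *An oracle* $(\delta_1,m_1)$-matches *a class $\mathcal H$ of PDFA if the following holds for every $A\in\mathcal H$ and all states $q,q'$ of $A$. Given independent i.i.d. samples from $P_q$ and $P_{q'}$, each of size at least $m_1$, it correctly decides whether $q=q'$ with probability at least $1-\delta_1$.*

For an accuracy $\varepsilon$ and a length bound $L$, put

$$\lambda=\min\Big\{\frac12,\ \frac{\varepsilon}{4(L+1)}\Big\},\qquad \alpha=\frac{\lambda}{k},\qquad \beta=\frac{2\lambda}{\log(1/\alpha)}.\tag{3}$$

Here $\lambda$ is the total mass used for smoothing, $\alpha$ is the share of each symbol, and $\beta$ is the exit probability we can tolerate. Note that $\alpha\le 1/4$ and $\beta\le1/2$.

**Theorem 1.** *Let $\varepsilon>0$ and $0<\delta<1$, let $n,L,m,N$ be positive integers, and let $\mathcal H$ be a class of PDFA over $\Sigma$ with a $(\delta_1,m_1)$-matching oracle. Suppose that*

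$$\delta_1\le\frac{\delta}{2n^2|\Sigma|},\qquad m\ge\max\Big\{m_1,\ \frac{2}{\alpha^2}\ln\frac{4nk}{\delta}\Big\},\qquad N\ge\frac{2n|\Sigma|\,m}{\beta}.\tag{4}$$

*Let $A\in\mathcal H$ have at most $n$ states, each generating strings of expected length less than $L$. Then, with probability at least $1-\delta$, Algorithm 1 halts after at most $n|\Sigma|+1$ rounds and $n^2|\Sigma|$ oracle queries, and its output satisfies $\mathrm{KL}(A\,\|\,\widehat A)<\varepsilon$.*

The proof, given in Appendix B, is simpler than the earlier one in three respects:

- States and transitions are not divided into frequent and rare ones. All we use about the final graph is that it is a subgraph with small exit probability.
- The divergence is not decomposed over states, and expected numbers of visits to states never appear.
- The estimates need only a lower bound. The mass $\alpha$ added by smoothing cancels a sampling error of $\alpha$, so small probabilities need no separate treatment.

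### 4.1 Recovering the Original Statement

Guttman et al. (2005) use the threshold $m=\max(m_1,m_2)$ and the values

$$\delta_1=\frac{\delta}{2n^2|\Sigma|(n|\Sigma|+2)},\qquad m_2=\frac1{2\varepsilon_1^2}\log\frac{48\,n|\Sigma|k(n|\Sigma|+2)}{\delta},$$

$$N=\frac{4n|\Sigma|L^2(L+1)^3}{\varepsilon_3^2}\max\Big\{2n|\Sigma|m,\ 4\log\frac{2(n|\Sigma|+2)}{\delta}\Big\},$$

where

$$\varepsilon_1=\frac{\varepsilon^2}{16k(L+1)^2},\qquad \varepsilon_3=\frac{\varepsilon}{2(n+1)\log(4k(L+1)/\varepsilon)}.$$

Their theorem speaks of $\max(m_1,m_2)$ samples. As their pseudocode and proof make clear, this is the required size of a suffix multiset, and each round draws $N$ strings. Some upper bound on $\varepsilon$ is also implicit, since $\varepsilon_3$ is undefined at $\varepsilon=4k(L+1)$. We make the comparison for $\varepsilon\le 2(L+1)$, which includes every $\varepsilon\le4$. Theorem 1 itself holds for all $\varepsilon>0$.

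The first condition in (4) is immediate. The second holds because $\varepsilon_1=\lambda\alpha\le\alpha/2$. For the third, $\varepsilon_3=\beta(L+1)/(n+1)$, so

$$N\ \ge\ \frac{8n^2(n+1)^2|\Sigma|^2L^2(L+1)\,m}{\beta^2}\ \ge\ \frac{2n|\Sigma|\,m}{\beta}.$$

There is enough slack for (4) to hold if their logarithms are read as natural. Theorem 1 therefore applies with the original parameters.

It also allows smaller ones. Up to logarithmic factors, $m_2$ can be lowered from order $k^2L^4/\varepsilon^4$ to $k^2L^2/\varepsilon^2$, and $N/m$ from order $n^4k^2L^5/\varepsilon^2$ to $nkL/\varepsilon$.

## 5 Discussion and Conclusion

The KL guarantee for state merging follows from three facts: the graph is a subgraph of the target, few strings exit it, and no symbol is badly underestimated. Each assumption has a visible role. The oracle supplies the first fact. The length bound at the initial state pays for smoothing, and the length bound at all states pays for the tails of exiting strings.

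Since the oracle remains a black box, the application to $\mu_2$-distinguishable automata in Guttman et al. (2005) is unchanged. We have not tried to optimize the sample size, and do not claim that the dependence on $L$ and $\varepsilon$ in (4) is the best possible.

## A Pseudocode for State Merging

Algorithm 1 is the algorithm of Guttman et al. (2005). Their pseudocode leaves the initialization, the suffix multisets and the probability estimates to Clark and Thollard (2004), and we spell these out. In particular, the multisets of a round are formed from the graph as it stands at the start of that round, so each string contributes to at most one of them.

**Algorithm 1.** State merging with an oracle

*Input:* $m$, $N$, $\lambda$, $\alpha$, the oracle, and a source of independent strings from $A$.

1. Let $G$ consist of a root $v_0$ and no edges. Let $S_{v_0}$ be a multiset of $N$ strings from the source.
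2. Repeat the following *round* until a round adds no edge.
   - Draw $N$ fresh strings. For each candidate $(u,\sigma)$, let $S_{u,\sigma}$ be the multiset of tails of those that exit through $(u,\sigma)$.
   - For each of these candidates with $|S_{u,\sigma}|\ge m$, in a fixed order:
     - Query the oracle on $(S_{u,\sigma},S_v)$ for every current node $v$.
     - If it reports the same state for some $v$, add the edge $(u,\sigma,v)$ for the first such $v$.
     - Otherwise create a node $v$ with $S_v=S_{u,\sigma}$, and add the edge $(u,\sigma,v)$.
3. Form $\widehat A$ from $G$ by adding a ground node $g\notin V$ and directing all missing edges, including those out of $g$, to $g$. The initial state is $v_0$.
4. For $v\in V$ and $\sigma\in\Sigma\cup\{\zeta\}$, let $f_v(\sigma)$ be the fraction of $z\in S_v$ for which $z\zeta$ begins with $\sigma$, and set
$$\widehat\gamma(v,\sigma)=(1-\lambda)f_v(\sigma)+\alpha.$$
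Let $\widehat\gamma(g,\cdot)$ be any distribution with all entries at least $\alpha$, for instance the uniform one.

Each $\widehat\gamma(v,\cdot)$ sums to one because $k\alpha=\lambda$. Every state of $\widehat A$ stops with probability at least $\alpha$, so $\widehat P$ is a distribution on $\Sigma^*$.

## B Proof of Theorem 1

The proof has three steps:

(i) Two conditions on the output imply the KL bound (Lemma 1).

(ii) If all queries are answered truthfully, the multisets are independent i.i.d. samples (Lemma 2).

(iii) With high probability, the oracle is truthful and the two conditions hold.

**Lemma 1.** *Suppose that the final graph $G$ is a subgraph of $A$, and that*

$$p(G)\le\beta\qquad\text{and}\qquad f_v(\sigma)\ge\gamma(v,\sigma)-\alpha\quad\text{for all }v\in V,\ \sigma\in\Sigma\cup\{\zeta\}.$$

*Then $\mathrm{KL}(A\,\|\,\widehat A)<\varepsilon$.*

*Proof.* By convexity, $2^{-2\lambda}\le1-\lambda$ for $0\le\lambda\le1/2$. Hence, at every node $v\in V$,

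$$\widehat\gamma(v,\sigma)\ \ge\ (1-\lambda)\big(f_v(\sigma)+\alpha\big)\ \ge\ 2^{-2\lambda}\,\gamma(v,\sigma).\tag{5}$$

Fix $x$ with $P(x)>0$. Let $t(x)=|z|+1$ if $x$ exits $G$ with tail $z$, and let $t(x)=0$ if it does not exit. Both $P(x)$ and $\widehat P(x)$ are products with one factor for each symbol of $x\zeta$. The last $t(x)$ symbols are emitted by $\widehat A$ from $g$, so their factors are at least $\alpha$ in $\widehat P(x)$ and at most $1$ in $P(x)$. Every other symbol is emitted by both automata from the same node of $G$, so (5) applies to it. Therefore

$$\log\frac{P(x)}{\widehat P(x)}\ \le\ 2\lambda\,(|x|+1)+t(x)\log\frac1\alpha .$$

Now take expectations over $x\sim P$. We have $\mathbb E|x|<L$. By (2), a tail has expected length less than $L$ given its head, so $\mathbb E\,t(x)\le p(G)(L+1)$. By (3),

$$\mathrm{KL}(A\,\|\,\widehat A)\ <\ (L+1)\Big(2\lambda+\beta\log\frac1\alpha\Big)\ =\ 4\lambda(L+1)\ \le\ \varepsilon.\qquad\square$$

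Define the *ideal run* to be Algorithm 1 with one change. It still submits each query $(S_{u,\sigma},S_v)$ to the oracle, but ignores the reply and acts on the true answer, namely whether $\tau(u,\sigma)=v$. Here the root is identified with $q_0$, and a node created from $(u,\sigma)$ with $\tau(u,\sigma)$. This transition exists because sampled strings have used it.

By induction, the graph of the ideal run is always a subgraph of $A$. It thus has at most $n$ nodes and $n|\Sigma|$ edges. Each edge costs at most $n$ queries, and each round but the last adds an edge. So the ideal run makes at most $n^2|\Sigma|$ queries and has at most $n|\Sigma|+1\le nk$ rounds.

Let $h$ be the list of heads of all strings drawn in the ideal run, each taken with respect to the graph at the start of its round. We regard the strings of step 1 as tails with empty heads.

**Lemma 2.** *In the ideal run, $h$ determines the successive graphs, the sizes of the multisets, and which pairs of multisets are queried. Given $h$, all tails are independent. Those in $S_{u,\sigma}$ have law $P_{\tau(u,\sigma)}$, and those in $S_v$ have law $P_v$.*

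*Proof.* Given the current graph, a head determines whether and where its string exits. The true answers to the queries do not depend on the tails. The first claim follows by induction on the rounds.

Consequently, the sequences of draws that produce a given list $h=(y_i)$ are exactly those obtained by attaching an arbitrary tail $z_i$ to each head $y_i$ that takes one. By (2), such a sequence has probability $c(h)\prod_i P_{\tau(q_0,y_i)}(z_i)$, where $c(h)$ does not depend on the tails. This product form gives the remaining claims. $\square$

*Proof of Theorem 1.* Put $\eta=e^{-m\alpha^2/2}$, so that $nk\eta\le\delta/4$ by (4). We bound the probabilities of three bad events in the ideal run.

*(a) The oracle gives a wrong reply.* Condition on $h$. The two multisets in a query come from disjoint sets of draws, and both have size at least $m\ge m_1$ (for the root, $N\ge m$). By Lemma 2 they are independent i.i.d. samples from the states being compared. Each reply is therefore wrong with probability at most $\delta_1$, and (a) has probability at most $n^2|\Sigma|\delta_1\le\delta/2$.

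*(b) Some $v$ and $\sigma$ have $f_v(\sigma)<\gamma(v,\sigma)-\alpha$.* Condition on $h$, and let $s=|S_v|\ge m$. By Lemma 2, $sf_v(\sigma)$ is binomial with mean $s\gamma(v,\sigma)\le s$. By (1), it falls $s\alpha$ or more below its mean with probability at most $e^{-s\alpha^2/2}\le\eta$. There are at most $nk$ pairs $(v,\sigma)$, so (b) has probability at most $\delta/4$.

*(c) The final graph has exit probability greater than $\beta$.* Condition instead on the history before a round, and suppose that the current graph has exit probability $p>\beta$. The number $B$ of strings that exit in this round is binomial with mean $Np\ge2n|\Sigma|m$. If the round is the last, every candidate receives fewer than $m$ tails, so $B\le n|\Sigma|m\le Np/2$. By (1), this has probability at most $e^{-Np/8}\le e^{-m/4}\le\eta$. There are at most $nk$ rounds, so (c) has probability at most $\delta/4$.

With probability at least $1-\delta$, none of these events occurs. Run Algorithm 1 on the same strings and with the same oracle randomness as the ideal run. Since (a) does not occur, the two runs agree step by step, and so have the same rounds, queries and output. Since (b) and (c) do not occur, Lemma 1 gives $\mathrm{KL}(A\,\|\,\widehat A)<\varepsilon$. $\square$
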